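# Detailed balance under foresight: a fifth-order dichotomy for games with trigonometric-polynomial costs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Agents with reciprocal immediate incentives can violate detailed balance once they plan ahead. We determine when this happens for any finite number of agents that steer noisy periodic states, pay a quadratic control cost, and share a planning timescale $\tau$. The state costs are trigonometric polynomials. For scalar states they are otherwise arbitrary. For vector states we require either two agents or a spectral condition that holds, for example, for a common cost. There are then two possibilities. Either the game splits into decoupled teams of an explicit form, and it has a reversible feedback Nash equilibrium for every $\tau$. Or the unique short-foresight equilibrium produces entropy at a rate of exact order $\tau^{2p}$ with $p\in\{1,3,4,5\}$. Within this class, no choice of many-body interactions or of stakes in other agents' states can postpone the drift asymmetry beyond fifth order without removing it altogether. The bound is attained. It fails for quadratic costs on unbounded states, where every odd order occurs.

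## 1. Introduction

Nonreciprocal forces drive stochastic systems out of equilibrium [2, 3]. When the forces are chosen by optimizing agents, one would like to read off from their preferences whether detailed balance holds. For myopic agents the relevant notion is that of a potential game [4], and the non-potential part of a game [5] has been linked to entropy production [6].

Dey [1] showed that a potential no longer suffices when agents look ahead. In a linear–quadratic (LQ) coordination game between two unequally anchored agents, the feedback Nash drift becomes asymmetric at order $\tau^5$. If one agent has an extra stake in the other's state, the order is $\tau^3$. Reversible equilibria of forward-looking agents are nevertheless known. Stationary mean-field equilibria with quadratic or entropic control costs are Gibbsian [7, 8]. Dyson Brownian motion is a closed-loop equilibrium of an undiscounted $N$-player game with singular costs [9]. Dynamic potential games have also been characterized [10], but that property concerns a functional on policies and differs from reversibility of the equilibrium process. We know of no earlier classification of the latter.

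This leaves two questions: *which games keep detailed balance under foresight, and how long can the others conceal its failure?* We answer both for periodic states and trigonometric-polynomial costs, with an additional assumption when three or more agents have vector states. The reversible games are decoupled teams. Every other game is exposed by fifth order, regardless of the number of agents and the degree of the costs. The exponent found for one model in [1] is thus the largest possible in this class.

The proof follows perturbation theory along extreme Fourier frequencies. This idea comes from Kozlov and Treshchev's classification of integrable Hamiltonians with trigonometric-polynomial potentials [11]. Here it must be applied to $N$ coupled equations, whose data include terms that the potential does not record.

## 2. Stochastic model and feedback Nash equilibrium

### 2.1 Dynamics, costs, and assumptions

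Agent $i\in\{1,\dots,N\}$ controls a state $x_i$ on a flat torus of dimension $d_i$:

$$
dx_i=u_i\,dt+\sqrt{2D_i}\,dW_i,\qquad
J_i=\mathbb E\int_0^\infty e^{-\rho t}\Big[C_i(x)+\frac{r_i}{2}|u_i|^2\Big]dt. \tag{1}
$$

The Wiener processes are independent, $D_i,r_i>0$, and $\tau=1/\rho$. Each agent observes the joint state $x$ and minimizes $J_i$. All states are even under time reversal.

Measuring $x_i$ in units of $\sqrt{D_i}$ and dividing $J_i$ by $r_iD_i$ gives $D_i=r_i=1$, with state costs $c_i=C_i/(r_iD_i)$. Entropy production is unchanged, and we use these units throughout. Integrals over the joint torus use the normalized uniform measure.

The costs are real trigonometric polynomials, $c_i(x)=\sum_k\hat c_i(k)e^{\mathrm ik\cdot x}$. A frequency $k=(k_1,\dots,k_N)$, with $k_i\in\mathbb R^{d_i}$, has *support* $S(k)=\{i:k_i\ne0\}$. A nonzero frequency of $c_i$ is *strategic* if $k_i\neq0$. It is a *stake of agent $i$* if $k_i=0$. Stakes do not affect their owner's immediate incentives.

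Let $K$ be the set of frequencies that are strategic for some agent. Our one further assumption is:

**(H)** All $d_i=1$, or $N=2$, or every stake lies in the convex hull of $K$.

The last alternative covers all games with a common cost and all games without stakes.

### 2.2 Hamilton–Jacobi–Bellman equations and their expansion

For families of functions $f=(f_1,\dots,f_N)$ and $f'$, define the symmetric bracket

$$
[f,f']_i=\sum_j\big(\nabla_jf_j\cdot\nabla_jf'_i+\nabla_jf'_j\cdot\nabla_jf_i\big)-\nabla_if_i\cdot\nabla_if'_i. \tag{2}
$$

The value functions of a smooth stationary feedback Nash equilibrium satisfy

$$
\rho V-\Delta V+\tfrac12[V,V]=c,\qquad u_i^*=-\nabla_iV_i. \tag{3}
$$

Conversely, a solution gives an equilibrium by the usual verification argument [12]. By an *equilibrium* we mean a $C^2$ solution of (3).

Substituting $V=\sum_{p\ge1}\tau^pv_p$ gives $v_1=c$ and $v_{p+1}=\Delta v_p-\frac12\sum_{a+b=p}[v_a,v_b]$. Put

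$$
Q=-\tfrac12[c,c],\qquad R(c)=\Delta[c,\Delta c]+[c,\Delta^2c]+\tfrac12[\Delta c,\Delta c].
$$

Then

$$
v_2=\Delta c,\quad v_3=\Delta^2c+Q,\quad v_4=\Delta v_3-[c,\Delta c],\quad v_5=\Delta^2v_3-[c,Q]-R(c). \tag{4}
$$

**Lemma 1.** There is $\tau_0>0$ such that (3) has exactly one solution for $0<\tau<\tau_0$. It is smooth and depends analytically on $\tau$ in $C^1$. For every $M$, it equals $\sum_{p\le M}\tau^pv_p+O(\tau^{M+1})$ in $C^1$. For sufficiently weak costs, this branch continues analytically to all $\tau>0$.

The proof is in Appendix A.

## 3. Stationary current and irreversibility

### 3.1 Potential families

Let $\mathcal P$ be the space of families $f$ that admit a potential $f_*$, meaning $\nabla_if_i=\nabla_if_*$ for all $i$. Equivalently,

$$
\hat f_i(m)=\hat f_j(m)\qquad\text{whenever } i,j\in S(m), \tag{5}
$$

and the common value is $\hat f_*(m)$. The Laplacian preserves $\mathcal P$. We write $f\equiv f'$ when $f-f'\in\mathcal P$.

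Minimizing mode by mode gives

$$
\Gamma(f):=\min_\phi\int\sum_i|\nabla_if_i-\nabla_i\phi|^2
=\sum_{m\ne0}\sum_{i<j}\frac{|m_i|^2|m_j|^2}{|m|^2}\,\big|\hat f_i(m)-\hat f_j(m)\big|^2. \tag{6}
$$

Thus $\sqrt\Gamma$ is a seminorm, continuous in $C^1$, with kernel $\mathcal P$.

### 3.2 Stationary entropy production

Let $P_{\rm st}>0$ be the stationary density and $J_{\rm st}=u^*P_{\rm st}-\nabla P_{\rm st}$ the current. Since $\nabla\cdot J_{\rm st}=0$, the field $u^*-\nabla\ln P_{\rm st}$ is orthogonal to all gradients in $L^2(P_{\rm st})$. This gives the known variational form [13] of the entropy-production rate:

$$
\sigma=\int\frac{|J_{\rm st}|^2}{P_{\rm st}}=\min_\phi\int|u^*+\nabla\phi|^2P_{\rm st}. \tag{7}
$$

Detailed balance, $\sigma=0$, therefore holds exactly when $V\in\mathcal P$.

**Lemma 2.** If $v_p$ is the first coefficient outside $\mathcal P$, then $\sigma=\Gamma(v_p)\tau^{2p}(1+O(\tau))$.

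*Proof.* Stationarity gives $P_{\rm st}-1=\Delta^{-1}\nabla\cdot(u^*P_{\rm st})$, and $\Delta^{-1}\nabla\cdot$ has an integrable kernel. Since $u^*=O(\tau)$, we have $P_{\rm st}=1+O(\tau)$ uniformly. Hence $\sigma=(1+O(\tau))\Gamma(V)$. Lemma 1 gives $\sqrt{\Gamma(V)}=\tau^p\sqrt{\Gamma(v_p)}+O(\tau^{p+1})$. ∎

## 4. Team games: detailed balance at every planning timescale

### 4.1 The classification

Call $c$ a *team game* if $c\in\mathcal P$ and every $k\in K$ satisfies:

- **(T1)** For each $l\in K$, the product $k_i\cdot l_i$ has the same value for all $i\in S(k)\cup S(l)$.
- **(T2)** $k\cdot l=0$ for every stake $l$ of an agent in $S(k)$.

For scalar states this has a simple meaning. Taking $l=k$ shows that the nonzero entries of $k$ have equal modulus. Two frequencies with intersecting supports must then be parallel. So a team game is one whose agents can be partitioned into groups $S$, with signs $\epsilon_j=\pm1$, such that for $i\in S$

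$$
c_i=F_S\Big(\sum_{j\in S}\epsilon_jx_j\Big)+G_i,\qquad \partial_iG_i=0,\qquad\sum_{j\in S}\epsilon_j\partial_jG_i=0. \tag{8}
$$

Each group shares one cost of one collective coordinate. Anything else that a member cares about is unaffected by its own motion and by the group's collective motion.

**Theorem.** Let the costs be trigonometric polynomials satisfying (H).

(a) If $c$ is a team game, then for every $\tau>0$ there is an equilibrium with $\sigma=0$. For $\tau<\tau_0$ it is the only equilibrium.

(b) Otherwise there is $p\in\{1,3,4,5\}$ such that the short-foresight equilibrium satisfies

$$
\sigma=\Gamma(v_p)\,\tau^{2p}\,(1+O(\tau)),\qquad\Gamma(v_p)>0. \tag{9}
$$

On any interval $(0,\tau_1)$ to which this branch continues analytically, $\sigma$ vanishes only at isolated values of $\tau$.

In particular, if $\sigma=o(\tau^{10})$ along a single sequence $\tau\to0$, then $c$ is a team game.

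### 4.2 Construction of the reversible equilibrium

We first prove (a), which does not need (H). Let $F_S$ be the part of the potential whose frequencies have support $S$, and let $\mathcal W_S$ be the span of those frequencies. By (T1) and bilinearity, any $\xi\in\mathcal W_S$ and $\xi'\in\mathcal W_{S'}$ with $S\ne S'$ satisfy

$$
|\xi_i|^2=|\xi|^2/|S|\quad(i\in S),\qquad \xi_i\cdot\xi_i'=0\quad(\text{all }i). \tag{10}
$$

Write $c_i=\sum_{S\ni i}F_S+G_i$. The function $G_i$ does not depend on $x_i$. By (T2) it is invariant under translations along $\mathcal W_S$ for every $S\ni i$.

On the joint torus, solve

$$
\rho\phi_S-\Delta\phi_S+\Big(1-\frac1{2|S|}\Big)|\nabla\phi_S|^2=F_S,\qquad
\rho\psi_i-\Delta\psi_i+\sum_{S\not\ni i}\nabla\phi_S\cdot\nabla\psi_i=G_i. \tag{11}
$$

Each equation has a unique smooth solution. For the first, the maximum principle gives uniqueness and the a priori bounds $\rho\|\phi_S\|_\infty\le\|F_S\|_\infty$ and $\rho\|\nabla\phi_S\|_\infty\le\|\nabla F_S\|_\infty$, so the Leray–Schauder method applies [14]. The second is linear.

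By uniqueness, the solutions inherit the translation symmetries of their equations. Hence $\nabla\phi_S$ takes values in $\mathcal W_S$, and $\psi_i$ has the invariances listed for $G_i$.

Set $V_i=\sum_{S\ni i}\phi_S+\psi_i$. Then $V\in\mathcal P$, with potential $\Phi=\sum_S\phi_S$. By (10),

$$
\tfrac12[V,V]_i=\nabla\Phi\cdot\nabla V_i-\tfrac12|\nabla_i\Phi|^2
=\sum_{S\ni i}\Big(1-\frac1{2|S|}\Big)|\nabla\phi_S|^2+\sum_{S\not\ni i}\nabla\phi_S\cdot\nabla\psi_i.
$$

So $V$ solves (3), with $P_{\rm st}\propto e^{-\Phi}$ and $\sigma=0$. Uniqueness for $\tau<\tau_0$ is Lemma 1. ∎

## 5. All other games: irreversibility by fifth order

**Proposition 3.** Under (H), if $v_1,v_3,v_5\in\mathcal P$, then $c$ is a team game.

This implies part (b). For a game that is not a team game, the first coefficient outside $\mathcal P$ has $p\le5$, and $p\ne2$ because $v_2=\Delta c$. Lemma 2 gives (9). Moreover, some difference $\hat V_i(m)-\hat V_j(m)$ with $i,j\in S(m)$ is a nonzero analytic function of $\tau$, and $\sigma$ can vanish only at its zeros.

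We now prove the proposition. By (4), its hypothesis says

$$
c\in\mathcal P,\qquad Q\in\mathcal P,\qquad [c,Q]+R(c)\in\mathcal P. \tag{12}
$$

Write $U=c_*$, so that $K$ is the set of nonzero frequencies of $U$. For $f,f'\in\mathcal P$, the bracket has the Fourier form

$$
-\widehat{[f,f']}_j(m)=\sum_{\mu+\nu=m}\Big\{(\mu\cdot\nu)\big[\hat f_*(\mu)\hat f'_j(\nu)+\hat f_j(\mu)\hat f'_*(\nu)\big]-(\mu_j\cdot\nu_j)\hat f_*(\mu)\hat f'_*(\nu)\Big\}. \tag{13}
$$

Only nonzero $\mu,\nu$ contribute.

### 5.1 Separating the self-anchoring terms

Call $h$ an *anchoring family* if each $h_i$ depends only on $x_i$. Its potential is $h_*=\sum_ih_i$. For $f\in\mathcal P$, definition (2) gives

$$
[h,f]_i=\nabla h_*\cdot\nabla f_i.
$$

This family lies in $\mathcal P$. Indeed, $f_i-f_*$ does not depend on $x_i$, so neither does $\nabla h_*\cdot\nabla(f_i-f_*)$. Also, $\Delta h$ and $[h,h]$ are again anchoring families.

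Let $h_i$ be the part of $c_i$ with support $\{i\}$, and put $c^0=c-h$. The stakes are unchanged. The frequencies of the potential of $c^0$ form the set $K_2=\{k\in K:|S(k)|\ge2\}$. Define

$$
Q^0=-\tfrac12[c^0,c^0],\qquad Z=Q^0-[h,c^0],\qquad T=-[c^0,Z].
$$

Then $Q=Z-\frac12[h,h]$, so $Q^0\equiv Z\equiv Q$. Furthermore $R(c)\equiv R(c^0)$, and

$$
[c,Q]=[c^0,Z]+[h,Q]-\tfrac12[c^0,[h,h]]\equiv[c^0,Z].
$$

Hence $v_5\equiv T-R(c^0)$, and (12) yields

$$
Q^0\in\mathcal P,\qquad Z\in\mathcal P,\qquad T-R(c^0)\in\mathcal P. \tag{14}
$$

Each term in (14) contains $h$ at most once.

### 5.2 Choice of an extreme frequency

Call $k\in K_2$ *good* if it satisfies (T1) and (T2). It suffices to show that all of $K_2$ is good. Indeed, (T1) is symmetric in $k,l$ and automatic when both supports are singletons, while (T2) is automatic when $S(k)$ is a singleton.

Let $\mathcal W$ be the span of the good frequencies. For $k\in K_2$ with support $S$, write

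$$
k=e+\omega,\qquad \omega\in\mathcal W,\quad e\perp\mathcal W.
$$

By (T1), a good frequency is orthogonal to every element of $K$ with a different support. So $\omega$ is a linear combination of good frequencies with support $S$. Consequently $e$ and $\omega$ vanish outside $S$, and:

- **(W1)** For $l\in K$, the product $\omega_j\cdot l_j$ is the same for all $j\in S\cup S(l)$.
- **(W2)** $\omega\cdot l=0$ for every stake $l$ of an agent in $S$.

In particular, $k$ is good if $e=0$.

Suppose that some element of $K_2$ is not good. Choose $k\in K_2$ with $|e|$ maximal and, subject to this, with $|\omega|$ maximal. Then $e\neq0$. We will show that $k$ is good, which forces $e=0$ and is a contradiction.

Define the *height* of a frequency by

$$
H(l)=(e+\varepsilon\omega)\cdot l.
$$

For $l\in K_2\setminus\{k\}$, either $e\cdot l<e\cdot k$, or these are equal and $\omega\cdot l<\omega\cdot k$. We can therefore fix $\varepsilon>0$ so small that $k$ is the only maximizer of $H$ on $K_2$. We also require that $H(l)\ge0$ imply $e\cdot l\ge0$ for each of the finitely many frequencies of the costs.

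Note that $H(k)>0$, and that the support of any frequency of nonzero height meets $S$. Put $n=|S|\ge2$.

### 5.3 The group's stakes lie below the extreme frequency

Let $\mathcal C$ consist of $K_2$ and the stakes of agents in $S$. It contains every nonzero frequency of $c^0_*$ and of $c^0_j$ for $j\in S$.

**Step 1.** *The only maximizer of $H$ on $\mathcal C$ is $k$, and $|k_j|$ is the same for all $j\in S$.*

Suppose some stake in $\mathcal C$ has height at least $H(k)$. Take a highest one, $l$, belonging to $j\in S$. Since $l_j=0$, we have $l\ne k$, and so $l\notin K_2$.

The only way to write $k+l$ as an element of $K_2$ plus an element of $\mathcal C$ is the evident one. By (13),

$$
\hat Q^0_i(k+l)=(k\cdot l)\,\hat U(k)\,\hat c^0_i(l)\qquad(i\in S).
$$

By (W2), $k\cdot l=H(l)>0$. Choose $i$ with $k_i\cdot l_i>0$. Then both $i$ and $j$ lie in $S(k+l)$. The coefficient is nonzero for $j$. It vanishes for $i$, because $l_i\ne0$ and $l\notin K_2$. This contradicts $Q^0\in\mathcal P$.

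It follows that $\hat Q^0_j(2k)=\hat U(k)^2(|k|^2-\frac12|k_j|^2)$ for $j\in S$. By (5), this is independent of $j$. Thus

$$
|k_j|^2=s:=|k|^2/n,\qquad \hat Q^0_j(2k)=\kappa\,\hat U(k)^2,\qquad\kappa:=|k|^2-s/2. \tag{15}
$$

### 5.4 Comparing two agents inside the group

Call $l$ *aligned* if $e_j\cdot l_j$ is the same for all $j\in S$, and *skew* otherwise. Aligned vectors form a linear space. By (W1), an element $l\in K$ is aligned exactly when $k_j\cdot l_j$ is the same for all $j\in S$. In particular $k$ is aligned, with $e_j\cdot k_j=|e|^2/n$.

**Step 2.** *Every element of $K$ is aligned, and every stake of an agent in $S$ has height zero.*

Let $\mathcal B$ consist of the skew elements of $K$ and the stakes of agents in $S$ that have nonzero height. These stakes are also skew: by (W2) the numbers $e_j\cdot l_j$ have a nonzero sum, while one of them vanishes.

Suppose $\mathcal B$ is nonempty, and take $l\in\mathcal B$ of greatest height. The costs are real, so $\mathcal B=-\mathcal B$ and $H(l)\ge0$.

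*Which terms contribute.* Every skew element of $\mathcal C$ has height at most $H(l)$. So does every frequency of $h_*$. Such a frequency has singleton support, so it is either skew or, by $n\ge2$ and (W1), of height zero.

Fix $j\in S$ and expand using (13). Each term of $\hat Z_j(k+l)$ is a product of two Fourier coefficients of the costs. In $\hat T_j(2k+l)$, the family $Z$ is evaluated at a frequency $\nu$ with $H(\nu)\ge H(k)>0$, so $\hat Z_*(\nu)=\hat Z_i(\nu)$ for some $i\in S$. Each term there is thus a product of three coefficients. In both cases at most one factor comes from $h_*$, and the others have frequencies in $\mathcal C$.

Single out the factor from $h_*$ if there is one. Otherwise single out a factor of skew frequency, which exists because the total frequency is skew. This factor has height at most $H(l)$, and the others have height at most $H(k)$. All these bounds must be equalities. By Step 1, the other frequencies equal $k$, and the selected one is then $l$.

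The same bounds show that $R(c^0)_j$, which is quadratic, has no component at $2k+l$.

*The coefficients.* Put $t_j=k_j\cdot l_j$ and $\beta=k\cdot l$. For $j\in S$, the surviving terms give

$$
z_j:=\hat Z_j(k+l)=\hat U(k)\big[\beta\,\hat c_j(l)+(\beta-t_j)\hat U(l)\big]. \tag{16}
$$

The anchoring contribution to (16) is $z_j-\hat Q_j^0(k+l)=\beta\,\hat h_*(l)\hat U(k)$, which does not depend on $j$.

Since $l$ is skew and $e\cdot l\ge0$, some $i\in S$ has $e_i\cdot l_i>0$. Then $l_i$, $(k+l)_i$ and $(2k+l)_i$ are all nonzero, so

$$
\hat Z_*(k+l)=z_i=(2\beta-t_i)\,\hat U(k)\hat U(l).
$$

The pairs $(\mu,\nu)=(k,k+l)$ and $(l,2k)$ in (13) give

$$
\hat T_j(2k+l)=\hat U(k)\Big[(|k|^2+\beta)(z_j+z_i)-(s+t_j)z_i+2\kappa\,\hat Q^0_j(k+l)\Big].
$$

Applying (5) to (14), we obtain two conditions for $j\in S$:

$$
z_j=z_i\qquad\text{if } l_j\ne-k_j, \tag{17}
$$

$$
(3|k|^2-s+\beta)(z_j-z_i)+(t_i-t_j)z_i=0\qquad\text{if } l_j\neq-2k_j. \tag{18}
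$$

*The contradiction.* If $\hat U(l)=0$, then $l$ is a stake of some $j\in S$, with $\beta=H(l)\ne0$. Then $z_j\ne0=z_i$, contrary to (17).

So $l\in K$. By (16) and (17), every $j\in S$ has $t_j=t_i$, or $l_j=0$, or $l_j=-k_j$.

Suppose first that $l_j=-k_j$ for some $j\in S$. Put $y_a=s+t_a$ for $a\in S$, so that $y_a\in\{y_i,s,0\}$. By (W1),

$$
y_i=t_i-t_j=e_i\cdot l_i+|e|^2/n>0.
$$

The left side of (18) equals

$$
\hat U(k)\hat U(l)\;y_i\Big(3\sum_{a\in S}y_a-y_i\Big).
$$

The last factor is at least $2y_i$, so (18) fails.

In the remaining case, each $t_j$ equals $t_i$ or comes from $l_j=0$. Since $l$ is skew, $t_i\ne0$ and some $j\in S$ has $l_j=0$. Also $\beta$ is a positive integer multiple of $t_i$, so $z_i\neq0$. For this $j$, conditions (17) and (18) give $t_iz_i=0$, which is false.

This proves Step 2. Together with (W2), it shows that $k$ satisfies (T2).

### 5.5 Comparing a member with an outsider

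**Step 3.** *If $l\in K$ and $k\cdot l\ne0$, then $S(l)\subseteq S$.*

For $N=2$ there is nothing to prove. Otherwise, suppose the statement fails because of an agent $o\notin S$. Call a frequency $m$ *marked* if $m_o\ne0$.

Order vectors by height, breaking ties lexicographically. This total order $\prec$ respects sums and positive multiples. By Step 2, frequencies of $h_*$ have height zero, so $k$ is the largest element of $K$.

Let $l$ be the largest marked element of $K$. By (W1), marked elements of $K$ have height equal to their product with $k$. Hence $\beta:=k\cdot l>0$, and Step 2 gives $k_i\cdot l_i=\beta/n$ for all $i\in S$.

Let $g$ be the largest among $k$ and the frequencies of $c_o$. Marked frequencies of $c_o$ belong to $K$, so they are at most $l\prec k$. Thus $g$ is unmarked.

We now use (12) directly, with $Y=-[c,Q]$. A marked sum has a marked summand, so (13) gives the following upper bounds, where $i\in S$.

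| Function | All frequencies | Marked frequencies |
|---|---|---|
| $U,\ c_i$ | $k$ | $l$ |
| $c_o$ | $g$ | $l$ |
| $Q_*,\ Q_i,\ R(c)_i$ | $2k$ | $k+l$ |
| $Q_o,\ R(c)_o$ | $k+g$ | $l+g$ |
| $Y_i$ | $3k$ | $2k+l$ |

The first row uses Step 2. The bounds for $Q_*$ hold because each of its frequencies of positive height is a frequency of some $Q_i$ with $i\in S$.

The frequencies $l+g$ and $m=k+l+g$ are marked and have positive height. Each of their supports therefore contains $o$ and a member of $S$. By the table, $R(c)$ does not contribute at $m$ for these agents.

Write $\hat c_o(g)=\gamma\hat U(k)$. The quantities compared below carry equal powers of $\hat U(k)$ and of $\hat U(l)$, so we set both to one. Put $\theta=1-1/n>0$. Let $\delta=1$ if $g=k$ and $\delta=0$ otherwise. From (13),

$$
\begin{aligned}
\hat Q_*(2k)&=\kappa, &\qquad \hat Q_*(k+l)&=w:=(1+\theta)\beta,\\
\hat Q_o(k+g)&=(k\cdot g)\gamma, &\qquad \hat Q_o(l+g)&=(l\cdot g)(\gamma+\delta).
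\end{aligned} \tag{19}
$$

By the table, only the pairs $(l,k+g)$, $(k,l+g)$ and $(g,k+l)$ contribute to $\hat Y_o(m)$. The last term of (13) is absent, since it would need two marked summands. Therefore

$$
\hat Y_o(m)=l\cdot(k+g)\,\big[(k\cdot g)\gamma+\kappa\delta\big]+k\cdot(l+g)\,\hat Q_o(l+g)+g\cdot(k+l)\,\gamma w. \tag{20}
$$

*Case $g=k$.* Since $Q\in\mathcal P$, we have $\beta(\gamma+1)=w$, so $\gamma=\theta$. For $i\in S$, equations (20) and (13) now give

$$
\begin{aligned}
\hat Y_o(m)&=(|k|^2+\beta)(1+\theta)w+2\beta(\theta|k|^2+\kappa),\\
\hat Y_i(m)&=(|k|^2+\beta)(1+\theta)w+2\beta(1+\theta)\kappa.
\end{aligned}
$$

The difference is $2\beta\theta(|k|^2-\kappa)=\beta\theta s\neq0$. This contradicts (12).

*Case $g\succ k$.* Here $\gamma\ne0$, and $g$ is a stake outside the convex hull of $K$. By (H), all states are scalar. A good frequency with support $S$ would then be parallel to $k$, by (T1), which is impossible since $e\neq0$. Hence $\omega=0$ and $k\cdot g=H(g)>0$. This is the only use of (H).

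The table gives $\hat Q_*(l+g)=0$. So $\hat Q_o(l+g)=0$, and $l\cdot g=0$ by (19). Equation (20) becomes

$$
\hat Y_o(m)=(k\cdot g)\,\gamma\,(\beta+w)\ne0.
$$

But $\hat Y_i(m)=0$ for every $i\in S$, again contradicting (12). This proves Step 3.

For each $l\in K$, Step 2 makes $k_j\cdot l_j$ constant on $S$. By Step 3, either this constant is zero or $S(l)\subseteq S$. Thus $k$ satisfies (T1) and is good. This is the contradiction sought in Sec. 5.2, and it completes the proofs of Proposition 3 and the Theorem. ∎

## 6. Scaling laws and sharpness

### 6.1 Attained exponents

Take two scalar states of period $2\pi$. The conformist–contrarian costs $c_1=-c_2=-\cos(x_1-x_2)$ have no potential, so $p=1$. The common cost $c_1=c_2=\cos(x_1-2x_2)$ has $\hat Q_1(2,-4)\ne\hat Q_2(2,-4)$, so $p=3$.

For $p=5$, take $c_i=F(x_1-x_2)+h_i(x_i)$. Every family built from $c^0=(F,F)$ by brackets and Laplacians has equal components. By Sec. 5.1, $v_1,\dots,v_4\in\mathcal P$ and $v_5\equiv[c^0,[h,c^0]]$. Both components of $[h,c^0]$ equal $(h_1'-h_2')F'$, so

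$$
\partial_1\partial_2\big((v_5)_1-(v_5)_2\big)=-\partial_1\partial_2\big[(F')^2\,(h_1''-h_2'')\big]. \tag{21}
$$

As a check, inserting $F(y)=ay^2/2$ and $h_i=b_ix_i^2/2$ in this differential identity gives $2a^2(b_1-b_2)$, the fifth-order coefficient of [1].

For the periodic costs $F(y)=-a\cos y$ and $h_i=-b_i\cos x_i$, the contributing frequencies are $\pm(3,-2)$, $\pm(1,-2)$, $\pm(2,-1)$ and $\pm(2,-3)$. Equation (6) gives

$$
\sigma=\frac{29}{260}\,a^4\,(b_1^2+b_2^2)\,\tau^{10}+O(\tau^{11}). \tag{22}
$$

The fifth-order bound is therefore attained. Equal anchoring restores detailed balance in the LQ model of [1], but not in its periodic counterpart.

### 6.2 Isolated reversible timescales

The isolated zeros allowed in part (b) do occur. Let $f$ be the cost family leading to (22), with $a,b_1,b_2$ small and nonzero. Fix $\rho_1>0$ and set

$$
c=\rho_1f-\Delta f+\tfrac12[f,f].
$$

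This is a potential game. It is not a team game, since $K$ contains $(2,-2)$ and $(2,0)$. Yet at $\rho=\rho_1$ the weak-cost branch of Lemma 1 passes through $V=f\in\mathcal P$.

### 6.3 Quadratic costs admit arbitrarily long delays

**Proposition 4.** For every $d\ge1$ there is an LQ potential game on $\mathbb R^{2d+1}$, with convex costs, whose short-foresight linear equilibrium $u^*=-Bx$ has $B-B^T$ of exact order $\tau^{2d+1}$.

The example, given in Appendix B, is a ring in which one agent has a stake in a distant agent. It relies on the unperturbed quadratic ring being reversible. By the Theorem, no ring of three or more scalar agents with trigonometric-polynomial pair couplings is reversible at short foresight.

## 7. Discussion and conclusions

Within the class considered, a potential gives detailed balance in the myopic limit, but keeping it under foresight requires decoupled teams. By (10), the groups to which an agent belongs must use mutually orthogonal directions of its state. An agent with $d_i$ degrees of freedom can thus take part in at most $d_i$ groups, counting self-anchoring as one. A scalar agent that interacts separately with two neighbors, or with one neighbor and an anchor, already forces a stationary current at short foresight.

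Section 5.5 shows why fifth order is decisive. Suppose an outsider interacts with a team of $n\ge2$ agents. Reversibility at third order requires the outsider to bear exactly the fraction $1-1/n$ of the team's extreme cost term. That fixes the only adjustable coefficient, and the fifth-order condition then fails by $\beta\theta s$.

Several questions remain open. The proof needs a finite Fourier spectrum, so it does not classify general smooth costs. We do not know whether (H) can be dropped, or whether $p=4$ occurs. The results at long foresight concern the equilibrium of Sec. 4.2 and analytic continuations of the short-foresight branch. They do not describe other equilibria that may exist there.

## Appendix A. Proof of Lemma 1

Norms are supremum norms unless indicated. For $\operatorname{Re}\rho>0$, the resolvent $G_\rho=\int_0^\infty e^{-\rho t}e^{t\Delta}dt$ satisfies

$$
\|G_\rho f\|\le\frac{\|f\|}{\operatorname{Re}\rho},\qquad\|\nabla G_\rho f\|\le\frac{C\|f\|}{\sqrt{\operatorname{Re}\rho}}. \tag{23}
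$$

*Existence.* For large $\operatorname{Re}\rho$, the map $V\mapsto G_\rho(c-\frac12[V,V])$ preserves the unit ball of complex $C^1$ and has Lipschitz constant at most $1/2$. Its fixed point is holomorphic in $\rho$, as a uniform limit of iterates. It is real for real $\rho$ and smooth by elliptic regularity.

*Expansion.* The sum $\sum_{p\le M+1}\tau^pv_p$ solves (3) with error $O(\tau^{M+1})$. By the contraction estimate, it lies within $O(\tau^{M+1})$ of the fixed point in $C^1$.

*Uniqueness.* Let $V$ be any $C^2$ solution. The term $[V,V]_i$ vanishes at extrema of $V_i$, so $\rho\|V\|\le\|c\|$. Equation (3) then gives $\|\Delta V\|\le C(1+\|\nabla V\|^2)$. Apply (23) to $V=G_\Lambda(\Lambda V-\Delta V)$ and optimize over $\Lambda>0$. This gives

$$
\|\nabla V\|^2\le C\|V\|\,\|\Delta V\|\le C\tau\,(1+\|\nabla V\|^2).
$$

For small $\tau$, every solution therefore lies in the unit ball and equals the fixed point.

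*Weak costs.* On a torus, the operator norm of $\nabla e^{t\Delta}$ is integrable over $t>0$. So $\|\nabla G_\rho f\|\le C\|f\|$ uniformly for $\operatorname{Re}\rho>0$. If $\|c\|$ is small, the same iteration, viewed as a map on $\nabla V$, contracts a fixed small ball for all such $\rho$. Its fixed point is the analytic continuation. ∎

## Appendix B. Proof of Proposition 4

Place $N=2d+1$ agents on a ring, with

$$
c_i=\tfrac12\big[x_i^2+(x_i-x_{i-1})^2+(x_i-x_{i+1})^2\big]=\tfrac12x^TA_ix.
$$

Let $E_i$ be the projection onto coordinate $i$. Put $\eta=\tau^2$, $\Pi_i=\tau\nabla^2V_i$ and $L=-\tau B$. For quadratic value functions, (3) becomes

$$
\Pi_i=\eta A_i+L^T\Pi_i+\Pi_iL+L^TE_iL,\qquad L=-\sum_jE_j\Pi_j. \tag{24}
$$

The implicit function theorem gives a unique small solution, analytic in $\eta$. It is stabilizing, because $B/\tau$ tends to a positive-definite matrix. The dihedral symmetry of the ring makes $L$ symmetric.

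By induction in (24), the $\eta^q$ coefficient of $(\Pi_i)_{ab}$ vanishes unless $a$ and $b$ are within distance $q$ of $i$. For $i,j$ at distance $q\ge1$, write $L_{ij}=\lambda_{ij}\eta^q+O(\eta^{q+1})$. Neighbors have $\lambda_{ij}=1$. For $q\ge2$, the $(i,j)$ entry of (24) gives $\lambda_{ij}=\sum_a\lambda_{ia}\lambda_{aj}$, summed over the interior vertices of the shortest path. Hence all $\lambda_{ij}$ are positive.

Now add the stake $x_d^2/2$ to $c_0$, which leaves the potential unchanged. With $L$ unperturbed, let

$$
X=\eta\sum_{a,b\ge0}\binom{a+b}{a}(L^T)^aE_dL^b,\qquad\text{so that}\quad X=\eta E_d+L^TX+XL.
$$

Row $0$ of $X$ is $O(\eta^{d+1})$, and $X_{0d}$ has a positive coefficient at that order.

Adding $X$ to $\Pi_0$ changes $L$ by $-E_0X$. It therefore solves the perturbed system with error $O(\eta^{d+2})$, and the exact perturbed matrix is $L-E_0X+O(\eta^{d+2})$. Its antisymmetric part has exact order $\eta^{d+1}$. Dividing by $\tau$ proves the claim. ∎
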